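\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{xspace}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newcommand{\bilinear}{\textsc{Bilinear}\xspace}
\newcommand{\pdcoea}{PDCoEA\xspace}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\prob}[1]{\Pr\left(#1\right)}
\newcommand{\probt}[1]{\Pr{}_t\left(#1\right)}
\newcommand{\expect}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\expectt}[1]{\mathbb{E}_t\left[#1\right]}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\bin}{Bin}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{A Short Runtime Analysis of a Competitive co-Evolutionary
  Algorithm on a Bilinear Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
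Competitive co-evolutionary algorithms are hard to analyse because each
population changes what is rewarded in the other. Lehre (Algorithmica,
2024) showed that the algorithm \pdcoea is likely to find an
$\varepsilon$-approximate solution of the maximin problem
\bilinear$_{\alpha,\beta}$ in polynomial time. The result assumes constants
$\alpha,\beta,\varepsilon\in(0,1)$ with $\alpha-\varepsilon\geq 4/5$, a
small constant mutation parameter, and a polynomial population size
$\lambda\geq 2000\ln n$. Its proof combines a co-evolutionary level-based
theorem, a negative drift theorem for populations, and a long case analysis
of selection.

We prove the same theorem from three short lemmas, using only additive drift
and the inequalities of Markov and Hoeffding. Under the same assumptions, the
number of interactions that suffices with probability $1-(1+o(1))/r$, for
polynomial $r$, improves from $O(r\lambda^3n)$ to $O(r\lambda n)$. One of the
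lemmas also gives a short proof of the co-evolutionary level-based theorem,
with a larger constant in its condition on the population size. An example
shows that the original constant is too small.
\end{abstract}

\section{Introduction}

In maximin optimisation, a solution is judged by its payoff against the worst
response of an adversary. Competitive co-evolutionary algorithms approach such
problems by evolving a population of solutions (predators) together with a
population of responses (prey) \cite{popovici}. They need nothing but payoff
queries. However, the direction of selection in one population depends on the
state of the other, so progress can stall or be reversed.

Lehre \cite{lehre} began the runtime analysis of population-based algorithms
of this kind. His main result, Theorem~15 in \cite{lehre},\footnote{Statement
numbers refer to the extended arXiv version of \cite{lehre}.} concerns the
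Pairwise Dominance CoEA (\pdcoea) on the problem \bilinear$_{\alpha,\beta}$
over bitstrings of length $n$. For constant parameters with
$\alpha-\varepsilon\geq 4/5$, a small mutation rate, and
$2000\ln n\leq\lambda\in\poly(n)$, it states that an
$\varepsilon$-approximate solution is found within $O(r\lambda^3n)$
interactions with probability at least $1-(1+o(1))/r$, for all
$r\in\poly(n)$. The proof has three parts. The first extends the level-based
theorem of Corus et al.\ \cite{corus} to pairs of populations, which requires
exponential moments of a product of dependent binomial variables. The second
consists of about ten estimates of selection probabilities on a partition of
the search space into nine regions. The third applies the negative drift
theorem for populations \cite{negdrift}, which itself rests on multi-type
branching processes.

Later work has analysed other algorithms on variants of \bilinear
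\cite{aggregation,ranking,rlspd}, and \pdcoea on the game \textsc{Diagonal}
\cite{diagonal}. For a single population, Doerr and K\"otzing \cite{updrift}
reproved and strengthened the level-based theorem via multiplicative up-drift,
and Doerr \cite{doerrneg} simplified the negative drift theorem for
populations. We are not aware of an earlier simplification of Lehre's result.

Our proof rests on two observations. First, as long as every prey has fewer
than $\alpha n$ 1-bits, selection is easy to describe for each population
separately. If a fraction $f$ of a population lies beyond some threshold, then
the selected individual lies beyond it with probability $f+c\,f(1-f)$. For the
predators $c\geq 1/2$, and for the prey $c$ depends only on the predator
population. Hence there is no need to count predator-prey pairs. Second,
discovering a level and spreading on it need not be treated separately. If the
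fraction $f$ on the next level becomes at least $\max\{z,(1+\delta)f\}$ in
expectation, then it gains at least $z\delta/(1+\delta)$, whatever the value
of $f$. A potential that is linear in $f$ is therefore enough.

Several ideas are taken from earlier work. The order of the levels (predators
first, then prey), the symmetry argument in Lemma~\ref{lemma:selection}, and
the case distinction in Lemma~\ref{lemma:overshoot} all appear in
\cite{lehre}. The notion of a current level that is rarely lost comes from
level-based analysis \cite{corus}. The potential in Lemma~\ref{lemma:level} is
the linear part of the potential in \cite{lehre}, with the levels weighted as
in the fitness-level method \cite{wegener}. The exponential potential in
Lemma~\ref{lemma:overshoot} goes back to Neumann, Oliveto and Witt \cite{now},
and our use of it follows \cite{ady,doerrneg}.

Section~\ref{sec:coea} recalls co-evolutionary processes and their runtime,
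and Section~\ref{sec:level} proves the level-based lemma.
Section~\ref{sec:bilinear} defines \bilinear. Section~\ref{sec:pdcoea} proves
a non-asymptotic bound for \pdcoea (Theorem~\ref{thm:main}), assuming
$\alpha-\varepsilon\geq 2/3$, mutation rate at most $1/(80n)$, and a
logarithmic lower bound on $\lambda$. Lehre's main result follows in full
(Corollary~\ref{cor:lehre}). Section~\ref{sec:general} is not needed for this.
It derives the general co-evolutionary level-based theorem from the same
lemma, under a modified condition on the population size, and the appendix
shows that a modification is necessary.

\subsection{Preliminaries}

We write $[m]:=\{1,\dots,m\}$, $[0..m]:=\{0,\dots,m\}$ and
$s\wedge t:=\min\{s,t\}$. The number of 1-bits of a bitstring $z$ is $\|z\|$.
The symbols $\mathbb{E}_t$ and $\Pr_t$ denote conditioning on the history up
to time $t$. For $X\sim\bin(\lambda,p)$ and $u\geq 0$, Hoeffding's inequality
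\cite{hoeffding} states that
\begin{equation}\label{eq:hoeffding}
  \prob{X\leq (p-u)\lambda}\leq e^{-2u^2\lambda}.
\end{equation}

We use additive drift \cite{heyao} in the following form. Let $(X_t)$ be a
bounded adapted process, $\rho$ a stopping time, and $c\in\mathbb{R}$. If
$\expectt{X_{t+1}}\leq X_t+c$ whenever $t<\rho$, then for all $t$
\begin{equation}\label{eq:drift}
  \expect{X_{t\wedge\rho}}\leq\expect{X_0}+c\,\expect{t\wedge\rho}.
\end{equation}
To see this, take expectations in
$X_{t\wedge\rho}=X_0+\sum_{s<t}\mathbf{1}_{\{s<\rho\}}(X_{s+1}-X_s)$.

\section{Co-Evolutionary Algorithms}\label{sec:coea}

Following \cite{lehre}, a \emph{co-evolutionary process} has a predator
population $P_t\in\X^\lambda$ and a prey population $Q_t\in\Y^\lambda$ in each
generation $t\geq 0$. Given the history, the $\lambda$ pairs
$(P_{t+1}(i),Q_{t+1}(i))$ are independent samples from a distribution
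$\D(P_t,Q_t)$ on $\X\times\Y$. Each sample counts as one \emph{interaction}.
The \emph{runtime} for a target set $\mathcal{S}\subseteq\X\times\Y$ is
\[
  T:=\lambda\tau,\qquad\text{where}\quad
  \tau:=\min\{t\geq 0\mid (P_t\times Q_t)\cap\mathcal{S}\neq\emptyset\}.
\]
Individuals are always counted with multiplicity. The predator and the prey of
one interaction may be dependent. Nevertheless, given the history, the number
of new predators in a fixed set is binomially distributed, and so is the
number of new prey in a fixed set.

\section{A Level-based Lemma}\label{sec:level}

In the following lemma, $L_t$ should be thought of as the number of levels
completed at time $t$, and $f_j(t)$ as the fraction of a population on
level~$j$.

\begin{lemma}\label{lemma:level}
  Let $L_t\in[0..m]$ and $f_1(t),\dots,f_m(t)\in[0,1]$ be adapted processes,
  and let $\rho$ be a stopping time. Let $d_1,\dots,d_m>0$ and
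  $M:=\sum_{j=1}^m 1/d_j$. Assume that whenever $t<\rho$, we have $L_t<m$ and
  \begin{description}
  \item[(L1)] $\expectt{f_j(t+1)}\geq f_j(t)+d_j$ for $j=L_t+1$,
  \item[(L2)] $\probt{L_{t+1}<L_t}\leq 1/(2M)$.
  \end{description}
  Then $\expect{\rho}\leq 2M$.
\end{lemma}
\begin{proof}
  Let $M_\ell:=\sum_{i=1}^{\ell}1/d_i$, and define the potential
  \[
    V_t:=M_{L_t}+\frac{f_{L_t+1}(t)}{d_{L_t+1}}\in[0,M],
  \]
  where the second term is omitted if $L_t=m$. Suppose that $t<\rho$, and put
  $j:=L_t+1$ and $U:=M_{j-1}+f_j(t+1)/d_j\leq M_j$. If $L_{t+1}=L_t$, then
  $V_{t+1}=U$. If $L_{t+1}>L_t$, then $V_{t+1}\geq M_j\geq U$. If
  $L_{t+1}<L_t$, then $V_{t+1}\geq 0\geq U-M$. By (L1) and (L2),
  \[
    \expectt{V_{t+1}}\geq\expectt{U}-M\probt{L_{t+1}<L_t}
    \geq V_t+1-\tfrac12.
  \]
  Now \eqref{eq:drift} with $X_t=-V_t$ and $c=-1/2$ gives
  $\expect{t\wedge\rho}\leq 2M$. Let $t\to\infty$.
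\end{proof}

\section{Maximin Optimisation of Bilinear Functions}\label{sec:bilinear}

Let $\X=\Y=\{0,1\}^n$ and $\alpha,\beta\in(0,1)$. The problem
\bilinear$_{\alpha,\beta}$ is to maximise $\min_y g(x,y)$ over $x$, where
\[
  g(x,y):=\|y\|(\|x\|-\beta n)-\alpha n\|x\|.
\]
For $\varepsilon\in(0,\alpha)$, we abbreviate $a:=\alpha-\varepsilon$. The
target set of \emph{$\varepsilon$-approximate solutions}, written
$R_0\times S_1((\alpha-\varepsilon)n)$ in \cite{lehre}, is
\begin{equation}\label{eq:target}
  \mathcal{S}:=\{(x,y)\mid \|x\|<\beta n\ \text{ and }\ an\leq\|y\|<\alpha n\}.
\end{equation}

A pair $(x_1,y_1)$ \emph{dominates} a pair $(x_2,y_2)$ if
$g(x_1,y_2)\geq g(x_1,y_1)\geq g(x_2,y_1)$. We have
\begin{align*}
  g(x_1,y_1)-g(x_2,y_1)&=(\|x_1\|-\|x_2\|)(\|y_1\|-\alpha n),\\
  g(x_1,y_2)-g(x_1,y_1)&=(\|y_2\|-\|y_1\|)(\|x_1\|-\beta n).
\end{align*}
Hence, if $\|y_1\|<\alpha n$, then $(x_1,y_1)$ dominates $(x_2,y_2)$ exactly
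when
\begin{equation}\label{eq:dom}
  \|x_1\|\leq\|x_2\|\quad\text{and}\quad
  (\|y_2\|-\|y_1\|)(\|x_1\|-\beta n)\geq 0.
\end{equation}

\section{Runtime of \pdcoea on \bilinear}\label{sec:pdcoea}

Algorithm~\ref{alg:pdcoea} shows \pdcoea. We call the pair $(x,y)$ in
line~\ref{line:select} the \emph{selected} pair.

\begin{algorithm}
  \caption{\pdcoea \cite{lehre} with population size $\lambda$ and mutation
    parameter $\chi$}\label{alg:pdcoea}
  \begin{algorithmic}[1]
    \State Fill $P_0$ and $Q_0$ with independent uniform bitstrings.
    \For{$t=0,1,2,\dots$}
    \For{$i\in[\lambda]$}
    \State Draw $x_1,x_2$ from $P_t$ and $y_1,y_2$ from $Q_t$, uniformly and
    independently.
    \State Let $(x,y)$ be $(x_1,y_1)$ if this pair dominates $(x_2,y_2)$, and
    $(x_2,y_2)$ if not.\label{line:select}
    \State Flip each bit of $(x,y)$ independently with probability $\chi/n$.
    \State Store the result as $(P_{t+1}(i),Q_{t+1}(i))$.
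    \EndFor
    \EndFor
  \end{algorithmic}
\end{algorithm}

Throughout this section, $T=\lambda\tau$ is the runtime of \pdcoea on
\bilinear$_{\alpha,\beta}$ for the target set \eqref{eq:target}. Since
\eqref{eq:dom} applies only while the prey stay below $\alpha n$, we define
\[
  \sigma:=\min\{t\geq 0\mid \|y\|\geq\alpha n\text{ for some }y\in Q_t\}
  \qquad\text{and}\qquad \rho:=\tau\wedge\sigma.
\]
We first describe selection before time $\rho$. We then show that $\rho=\sigma$
is unlikely if $\expect{\rho}$ is small, and finally we bound $\expect{\rho}$
by Lemma~\ref{lemma:level}.

\subsection{Selection Probabilities}

\begin{lemma}\label{lemma:selection}
  Assume that every prey has fewer than $\alpha n$ 1-bits. Let $p$ be the
  fraction of predators with fewer than $\beta n$ 1-bits, let $(x,y)$ be the
  selected pair, and let $k\in\mathbb{R}$.
  \begin{description}
  \item[1)] If $f$ is the fraction of predators with fewer than $k$ 1-bits,
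    then \[\prob{\|x\|<k}\geq f+f(1-f)/2.\]
  \item[2)] If $f$ is the fraction of prey with at least $k$ 1-bits, then
    \begin{align*}
      \prob{\|y\|\geq k}&\leq f &&\text{if } p=0,\\
      \prob{\|y\|\geq k}&\geq f+f(1-f)/3 &&\text{if } p\geq 2/3.
    \end{align*}
  \end{description}
\end{lemma}
\begin{proof}
  1) By \eqref{eq:dom}, we always have $\|x\|\leq\|x_2\|$. So $\|x\|<k$ holds
  if $\|x_2\|<k$, which has probability $f$. It also holds if
  $\|x_1\|<k\leq\|x_2\|$, which has probability $f(1-f)$, provided that the
  product in \eqref{eq:dom} is non-negative. Given $x_1$ and $x_2$, the latter
  has probability at least $1/2$, because exchanging $y_1$ and $y_2$ negates
  the product.

  2) The events $\|y\|\geq k$ and $\|y_2\|\geq k$ differ only when the first
  pair is selected and $y_1,y_2$ lie on opposite sides of $k$. If
  $\|y_2\|<k\leq\|y_1\|$, then the first pair is selected exactly when
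  $\|x_1\|\leq\|x_2\|$ and $\|x_1\|\leq\beta n$. If $\|y_1\|<k\leq\|y_2\|$,
  then it is selected exactly when $\|x_1\|\leq\|x_2\|$ and
  $\|x_1\|\geq\beta n$. Each of these two cases has probability $f(1-f)$ and
  is independent of $(x_1,x_2)$. The contributions of $\|x_1\|=\beta n$
  cancel, so
  \[
    \prob{\|y\|\geq k}=f+(u-v)f(1-f),
  \]
  where
  \[
    u:=\prob{\|x_1\|\leq\|x_2\|,\ \|x_1\|<\beta n},\qquad
    v:=\prob{\beta n<\|x_1\|\leq\|x_2\|}.
  \]
  If $p=0$, then $u=0$. If $p\geq 2/3$, then $v\leq(1-p)^2\leq 1/9$, and by
  symmetry $u\geq\frac12\prob{\min\{\|x_1\|,\|x_2\|\}<\beta n}\geq 4/9$.
\end{proof}

\subsection{Keeping the Prey below $\alpha n$}

Selection can push the prey upwards only if some predator is below $\beta n$.
In that case, either the target has been found or all prey are still far from
$\alpha n$.

\begin{lemma}\label{lemma:overshoot}
  If $a\geq 2/3$ and $\chi\leq\ln 2$, then
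  $\prob{\rho=\sigma<\infty}\leq\lambda 2^{-\varepsilon n}(1+2\expect{\rho})$.
\end{lemma}
\begin{proof}
  Let $w(y):=2^{\|y\|-an}$, and let $W_t$ be the average of $w$ over $Q_t$.
  Then $\expect{W_0}=(3/2)^n2^{-an}\leq 1$, since $2^{2/3}>3/2$. If $y'$ is
  obtained by mutating a fixed $y$ with $\|y\|=k$, then
  \[
    \expect{w(y')}
    =w(y)\left(1+\frac{\chi}{n}\right)^{n-k}\left(1-\frac{\chi}{2n}\right)^{k}
    \leq w(y)\,e^{\chi\left(1-\frac{3k}{2n}\right)}\leq w(y)+1.
  \]
  For the last step, note that the exponent is non-positive if $k\geq an$,
  while $w(y)<1$ and $e^{\chi}\leq 2$ if $k<an$.

  Now let $t<\rho$, and let $y$ be the selected prey. If no predator has fewer
  than $\beta n$ 1-bits, then by Lemma~\ref{lemma:selection}, $\|y\|$ is
  stochastically dominated by the number of 1-bits of a uniform member of
  $Q_t$. Thus $\expectt{w(y)}\leq W_t$. Otherwise, $t<\tau$ and $t<\sigma$
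  force every prey to have fewer than $an$ 1-bits, so $w(y)<1$. In both cases
  $\expectt{W_{t+1}}\leq W_t+2$, and \eqref{eq:drift} gives
  $\expect{W_{t\wedge\rho}}\leq 1+2\expect{\rho}$ for all $t$.

  On the event $\rho=\sigma\leq t$, we have
  $W_{t\wedge\rho}\geq 2^{\varepsilon n}/\lambda$. Apply Markov's inequality
  and let $t\to\infty$.
\end{proof}

\subsection{Main Result}

\begin{theorem}\label{thm:main}
  Let $\alpha,\beta,\varepsilon\in(0,1)$ satisfy $\alpha-\varepsilon\geq 2/3$,
  let $0<\chi\leq 1/80$, and define
  \[
    N:=\frac{144n}{\chi}\ln\left(\frac{1}{\beta(1-\alpha+\varepsilon)}\right).
  \]
  If $\lambda\geq 128\ln(2nN)$, then for all $r>0$,
  \[
    \prob{T>r\lambda N}\leq\frac1r+3\lambda N2^{-\varepsilon n}.
  \]
\end{theorem}
\begin{proof}
  If $\tau>rN$, then $\rho>rN$ or $\rho=\sigma<\infty$. By Markov's inequality
  and Lemma~\ref{lemma:overshoot}, it therefore suffices to show that
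  $\expect{\rho}\leq N$. We use Lemma~\ref{lemma:level}.

  \underline{Levels.} Call the 1-bits of a predator and the 0-bits of a prey
  \emph{wrong}. Let $k_1,\dots,k_m$ be the sequence
  \[
    \underbrace{n,\ n-1,\ \dots,\ \lceil\beta n\rceil}_{\text{predator levels}},
    \quad
    \underbrace{n,\ n-1,\ \dots,\ \lfloor(1-a)n\rfloor+1}_{\text{prey levels}},
  \]
  so that $m\leq 2n$. Level $C_j$ is the set of predators, respectively prey,
  with fewer than $k_j$ wrong bits. The last predator level is
  $\{x\mid\|x\|<\beta n\}$, and the last prey level is
  $\{y\mid\|y\|\geq an\}$. Let $f_j(t)$ be the fraction of the corresponding
  population that lies in $C_j$ in generation $t$, and let
  \[
    L_t:=\max\{\ell\in[0..m]\mid f_j(t)\geq 2/3\text{ for all }j\in[\ell]\}.
  \]
  Put $d_j:=\chi k_j/(24n)$ and $\Lambda:=\ln\frac{1}{\beta(1-a)}$. Since
  $\sum_{k=s}^n 1/k\leq 1+\ln(n/s)$ for $s\in[n]$, and $\Lambda\geq\ln 3>1$,
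  \[
    M=\sum_{j=1}^m\frac{1}{d_j}\leq\frac{24n}{\chi}(2+\Lambda)\leq\frac N2.
  \]

  Fix $t<\rho$ and write $f_j:=f_j(t)$. All prey have fewer than $\alpha n$
  1-bits and the target has not been found, so $L_t<m$. Consider any
  $j\leq L_t+1$. If $C_j$ is a prey level, then all predator levels are
  completed, so $p\geq 2/3$ in Lemma~\ref{lemma:selection}. Hence, for either
  kind of level, the selected individual lies in $C_j$ with probability at
  least $h(f_j)$, where
  \[
    h(f):=f+f(1-f)/3
  \]
  is increasing on $[0,1]$. Mutation leaves this individual unchanged with
  probability $(1-\chi/n)^n\geq 1-\chi$. Thus, given the history,
  \begin{equation}\label{eq:growth}
    \lambda f_j(t+1)\sim\bin(\lambda,\pi_j)
    \quad\text{with}\quad \pi_j\geq\tfrac{79}{80}\,h(f_j).
  \end{equation}

  \underline{Condition (L2).} For $j\leq L_t$, \eqref{eq:growth} gives
  $\pi_j\geq\frac{79}{80}\cdot\frac{20}{27}>\frac23+\frac1{16}$. By
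  \eqref{eq:hoeffding} and a union bound,
  \[
    \probt{L_{t+1}<L_t}\leq 2ne^{-\lambda/128}\leq\frac1N\leq\frac{1}{2M}.
  \]

  \underline{Condition (L1).} Let $j=L_t+1$. Then $f_j<2/3$, so
  \eqref{eq:growth} gives
  $\pi_j\geq\frac{79}{80}\cdot\frac{10}{9}f_j\geq\frac{12}{11}f_j$.

  Moreover, the selected individual has at most $k_j$ wrong bits with
  probability at least $2/3$. This is trivial if $k_j=n$. Otherwise the event
  says that the individual lies in $C_{j-1}$, and $h(f_{j-1})\geq 2/3$. An
  individual with at most $k_j$ wrong bits has its offspring in $C_j$ with
  probability at least $(1-\chi)\chi k_j/n$: if it has exactly $k_j$ wrong
  bits, it suffices to flip one of them and nothing else, and if it has fewer,
  it suffices to flip nothing. Hence
  $\pi_j\geq\frac23(1-\chi)\chi k_j/n\geq\chi k_j/(2n)$.

  Together, the two bounds on $\pi_j$ give
  \[
    \expectt{f_j(t+1)}-f_j=\pi_j-f_j\geq\frac{\pi_j}{12}\geq d_j.
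  \]
  Lemma~\ref{lemma:level} now yields $\expect{\rho}\leq 2M\leq N$.
\end{proof}

The first statement of the following corollary is Theorem~15 in \cite{lehre}.

\begin{corollary}\label{cor:lehre}
  Let $\alpha,\beta,\varepsilon\in(0,1)$, $\delta\in(0,1/41)$ and $c''>1$ be
  constants with $\alpha-\varepsilon\geq 4/5$. Let
  $\chi=\frac12\ln\frac{42}{41(1+\delta)}$ and
  $2000\ln n\leq\lambda\in\poly(n)$. Then for all positive $r\in\poly(n)$,
  \[
    \prob{T>\frac{2rc''\lambda}{\delta}\left(\lambda^2n+\frac{23n}{\chi}
        \ln\left(\frac{1}{\beta(1-\alpha+\varepsilon)}\right)\right)}
    \leq\frac{1+o(1)}{r}.
  \]
  The same bound holds with the term $\lambda^2n$ deleted.
\end{corollary}
\begin{proof}
  The constant $\chi$ satisfies $0<\chi<\frac12\ln\frac{42}{41}<\frac1{82}$.
  Thus $N=O(n)$, and $128\ln(2nN)\leq 256\ln n+O(1)\leq\lambda$ for large $n$.
  Since $46c''/\delta>144$, the threshold in the statement exceeds
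  $r\lambda N$, even without the term $\lambda^2n$. Finally,
  $3\lambda N2^{-\varepsilon n}=o(1/r)$ because $r\lambda N\in\poly(n)$. The
  claim follows from Theorem~\ref{thm:main}.
\end{proof}

\section{The Level-based Theorem for Co-Evolutionary Processes}
\label{sec:general}

The proof above bypasses the general level-based theorem, Theorem~3 in
\cite{lehre}. As that theorem is of independent interest, we show that it too
follows from Lemma~\ref{lemma:level}, once its condition on $\lambda$ is
adjusted. We use the Chernoff bound
$\prob{X\leq(1-u)p\lambda}\leq e^{-u^2p\lambda/2}$ for $X\sim\bin(\lambda,p)$
and $u\in[0,1]$ (see \cite{doerrtools}).

Consider any co-evolutionary process, a number $\gamma_0\in(0,1)$, and sets
$A_i\subseteq\X$ and $B_i\subseteq\Y$ for $i\in[m]$, where $m\geq2$, $A_1=\X$
and $B_1=\Y$. For populations $P,Q$ and $(x,y)\sim\D(P,Q)$, let
\[
  \phi_i:=\frac{|(P\times Q)\cap(A_i\times B_i)|}{\lambda^2},\qquad
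  \psi_i:=\prob{x\in A_i}\prob{y\in B_i}.
\]
The \emph{current level} is $j:=\max\{i\in[m]\mid\phi_i\geq\gamma_0\}$.

\begin{theorem}\label{thm:general}
  Let $z_1,\dots,z_{m-1},\delta\in(0,1]$ and $z_*:=\min_i z_i$. Assume that
  all populations $P,Q$ with current level $j<m$ satisfy
  \begin{description}
  \item[(G1)] $\psi_{j+1}\geq z_j$,
  \item[(G2a)] $\psi_{j+1}\geq(1+\delta)\phi_{j+1}$ if $j\leq m-2$,
  \item[(G2b)] $\psi_j\geq(1+\delta)\gamma_0$,
  \end{description}
  and that the population size satisfies
  \begin{description}
  \item[(G3$'$)] $\displaystyle\lambda\geq
    \frac{12}{\gamma_0\delta^2}\ln\left(\frac{16m}{\delta z_*}\right)$.
  \end{description}
  Then the runtime $T$ for the target set $A_m\times B_m$ satisfies
  \[
    \expect{T}\leq\frac{8\lambda}{\delta}\sum_{i=1}^{m-1}\frac1{z_i}.
  \]
\end{theorem}
\begin{proof}
  Apply Lemma~\ref{lemma:level} with $m-1$ levels, $\rho:=T/\lambda$,
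  $d_i:=\delta z_i/4$, and with $L_t:=j-1$ and $f_i(t):=\phi_{i+1}$ evaluated
  at $(P_t,Q_t)$. If $t<\rho$, then $\phi_m=0$. So $j<m$, and the inequality
  in (G2a) holds even if $j=m-1$.

  A predator and a prey from different interactions are independent, so
  $\expectt{f_j(t+1)}\geq(1-1/\lambda)\psi_{j+1}$. By (G2a), (G1) and
  $\lambda\geq 4/\delta$,
  \[
    \expectt{f_j(t+1)}-f_j(t)
    \geq\psi_{j+1}\left(1-\frac1\lambda-\frac1{1+\delta}\right)
    \geq\frac{\delta z_j}{4},
  \]
  which is (L1).

  For (L2), let $p:=\prob{x\in A_j}$ and $q:=\prob{y\in B_j}$. By (G2b), each
  of $p$, $q$ and $pq$ is at least $(1+\delta)\gamma_0$. The current level can
  therefore drop only if fewer than $p\lambda/\sqrt{1+\delta}$ new predators
  lie in $A_j$, or fewer than $q\lambda/\sqrt{1+\delta}$ new prey lie in
  $B_j$. By the Chernoff bound with $u=1-1/\sqrt{1+\delta}$, this has
  probability at most
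  \[
    2e^{-(\sqrt{1+\delta}-1)^2\gamma_0\lambda/2}
    \leq 2e^{-\delta^2\gamma_0\lambda/12}
    \leq\frac{\delta z_*}{8m}\leq\frac1{2M},
  \]
  where we used $\sqrt{1+\delta}-1\geq\delta/(1+\sqrt2)\geq\delta/\sqrt6$ and
  (G3$'$).
\end{proof}

Conditions (G1), (G2a) and (G2b) are those of \cite{lehre}. The bound stated
there, $\frac{c''\lambda}{\delta}(m\lambda^2+16\sum_i 1/z_i)$ with $c''>1$, is
larger than ours. It is stated for sufficiently large $\lambda$ under the
condition
\begin{equation}\label{eq:G3}
  \lambda\geq 2K^{1+\upsilon}\ln(m/z_*),\qquad K:=1/(\gamma_0\delta^2),
\end{equation}
where $\upsilon>0$ is a constant. With the factor $2$ replaced by $24$,
condition \eqref{eq:G3} implies (G3$'$) for sufficiently large $\lambda$.
Indeed, we then have $12K\ln(m/z_*)\leq\lambda/2$, and
$12K\ln(16/\delta)=o(\lambda)$ because
$1/\delta\leq K\leq\lambda^{1/(1+\upsilon)}$. We do not recover the factor
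$2$, and Appendix~\ref{app:example} shows that it is insufficient when
$\upsilon$ is small. Corollary~\ref{cor:lehre} does not depend on this.

\section{Conclusion}

Lehre's runtime bound for \pdcoea on \bilinear follows from one calculation of
selection probabilities and two applications of additive drift. The two
populations can be tracked separately, and a linear potential covers both the
discovery of a level and its takeover. Under the original assumptions, the
argument also saves a factor of order $\lambda^2$.

Like the original result, Theorem~\ref{thm:main} is a tail bound for
approximate solutions. It concerns instances where the prey start well below
$\alpha n$ and are unlikely to cross this value before the target is found.
Our analysis does not cover exact optimisation or arbitrary $\alpha$, where
the populations may circle around the maximin point.

\appendix

\section{The Constant in the Condition on the Population Size}
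\label{app:example}

We read \eqref{eq:G3} as holding for some constant $\upsilon>0$. This is how
it is stated in Theorem~29 of \cite{lehre}, and how it is applied in the proof
of Theorem~15 there. The following process satisfies (G1), (G2a), (G2b) and
\eqref{eq:G3} with $\lambda\to\infty$, but has superpolynomial expected
runtime.

Let $\X=[m]$, let $\Y$ be a single point, and let $A_j=\{j,\dots,m\}$ and
$B_j=\Y$. Take $\gamma_0=1/10$, $\delta=1$, $z_j=1/5$ and
$\lambda=\lceil 21\ln(5m)\rceil$. Initially, all predators equal $1$. At
current level $j$, a new predator equals $\min\{j+1,m\}$ with probability
$1/5$, and equals $1$ otherwise. Conditions (G1), (G2a) and (G2b) hold because
$1/5=(1+\delta)\gamma_0$. Condition \eqref{eq:G3} holds with $\upsilon=1/50$
because $2\cdot10^{1.02}<21$.

In each generation with $j<m$, the current level returns to $1$ with
probability $\theta:=\prob{\bin(\lambda,1/5)<\lambda/10}$, and otherwise it
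increases by one. Stirling's formula, applied to the outcome
$\lceil\lambda/10\rceil-1$, gives
\[
  \theta\geq e^{-(\kappa+o(1))\lambda},\qquad
  \kappa:=\tfrac1{10}\ln\tfrac12+\tfrac9{10}\ln\tfrac98<0.037.
\]
Since $21\kappa<4/5$, we have $\theta\geq m^{-4/5}$ for large $m$. The
predator $m$ can appear only after $m-2$ consecutive increases of the current
level, so a union bound gives
\[
  \prob{T\leq\lambda t}\leq t(1-\theta)^{m-2}\leq t\,e^{-(m-2)m^{-4/5}}.
\]
Hence $\expect{T}\geq e^{\Omega(m^{1/5})}$, whereas the bound stated in
\cite{lehre} would be $O(m\log^3m)$. The discrepancy can be traced to the
estimate of the probability of losing a level in \cite{lehre}. There,
$\delta_1(3\delta-4\delta_1)/11$ at $\delta_1=3\delta/8$ is evaluated as
$9\delta^2/16$, but it equals $9\delta^2/176$.

\end{document}
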